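\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\ep}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\score}{score}

\title[A short proof of approximate trace reconstruction]{A short proof of approximate trace reconstruction for random strings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chase and Peres proved that, for fixed deletion and failure probabilities and $0<\ep\le 1/2$, a uniformly random $n$-bit string can be recovered to within edit distance $\ep n$ from $\exp(O(\log^{1/3}(1/\ep)))$ traces. We give a short, self-contained proof by showing that a sample from the posterior distribution is such an approximation. The original proof relies on the exact reconstruction theorem of Holden, Pemantle, Peres, and Zhai. Ours does not, and it yields their bound on the number of traces, for the deletion channel, as a corollary. We make no claim about running time.
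\end{abstract}

\maketitle

\section{Introduction}

The deletion channel with parameter $q$ removes each bit of its input independently with probability $q$ and closes up the gaps. Its output is called a \textit{trace}. Trace reconstruction asks how many independent traces are needed to identify the input. In the approximate version of the problem, it is enough to find a string close to the input.

\begin{definition}
The \textit{edit distance} $d_e(x,y)$ is the least number of single-bit insertions and deletions that transform $x$ into $y$.
\end{definition}

\begin{definition}
Let $x$ be a uniformly random $n$-bit string. Then $T$ traces suffice to \textit{$(q,\ep,\delta)$-approximately reconstruct} $x$ if some function of $T$ independent traces of $x$ is at edit distance less than $\ep n$ from $x$ with probability at least $1-\delta$.
\end{definition}

We give a new proof of the main theorem of Chase and Peres \cite{cp}.

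\begin{theorem}[Chase--Peres]\label{main}
Let $q,\delta\in(0,1)$. There is $C=C(q,\delta)$ such that, for every $\ep>0$ and $n\ge1$, $\exp(C\sqrt[3]{\log(2+1/\ep)})$ traces suffice to $(q,\ep,\delta)$-approximately reconstruct a uniformly random $n$-bit string.
\end{theorem}

Here $\ep$ may depend on $n$. The bound is written with $\log(1/\ep)$ in \cite{cp}, and the two forms are equivalent for $\ep\le0.99$, say. The added $2$ only repairs a degenerate range: when $n=1$ and $\ep<1$, every method fails with probability at least $q^T/2$, so for small $\delta$ the number of traces cannot tend to $1$ as $\ep\uparrow1$.

We deduce Theorem \ref{main} from a statement about one natural estimator.

\begin{theorem}\label{posterior}
For each $q\in(0,1)$ there is $C=C(q)$ such that the following holds for $n\ge1$ and $0<\eta\le1/2$. Take at least $\exp(C\sqrt[3]{\log(1/\eta)})$ independent traces of a uniformly random $n$-bit string $x$. Let $x'$ be a fresh sample from the conditional law of $x$ given these traces. Then $\E\, d_e(x,x')\le\eta n$.
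\end{theorem}

The proof in \cite{cp} aligns the traces recursively on shrinking scales. It then makes the alignment exact at rare blocks $0\cdots010\cdots0$, which have to be told apart from several kinds of near misses. From each such block it runs an extension of the algorithm of Holden, Pemantle, Peres, and Zhai \cite{hppz}, whose analysis is a long paper with two further alignment steps. We align once, and only roughly. We import no result on trace reconstruction: beyond elementary probability, we use Hoeffding's inequality, Jensen's formula, and Runge's theorem.

\section{Related Work}

For exact reconstruction of an arbitrary string, De, O'Donnell, and Servedio \cite{dos} and Nazarov and Peres \cite{np} proved the upper bound $\exp(O(n^{1/3}))$. Chase \cite{chase} lowered it to $\exp(\widetilde O(n^{1/5}))$, and Burudgunte, Valiant, and Wang \cite{bvw} recently obtained a quasipolynomial bound.

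For exact reconstruction of a random string, Peres and Zhai \cite{pz} gave a subpolynomial bound when $q<1/2$. The bound $\exp(O(\log^{1/3}n))$ for every fixed $q$ is from \cite{hppz}, and Rubinstein \cite{rub} improved it to $\exp(\widetilde O(\log^{1/5}n))$.

Approximate reconstruction was studied for structured strings by Davies, R\'acz, Rashtchian, and Schiffer \cite{drrs}. For random strings, Chakraborty, Das, and Krauthgamer \cite{cdk} treated three traces at low noise, and Chen, De, Lee, Servedio, and Sinha \cite{few} treated $O(1/q)$ traces. These results do not give arbitrarily small $\ep$ at fixed $q$.

Our proof borrows several ideas. Aligning by local majorities comes from \cite{hppz,cp}, and aligning to a reference trace from \cite{cp,few}. Viewing the rest of an aligned trace as a trace of a randomly shifted string comes from \cite{pz,hppz}. The use of a rare word as an anchor goes back to \cite{hmpw}, and \cite{chase,rub} use rare words inside generating functions.

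Lemma \ref{select} adapts the subword polynomial of \cite{smoothed} and its extrapolation to deletion probability zero; the weight used to extrapolate is Carleman's classical device. Lemma \ref{separate} is known. It is the estimate of \cite{dos,np}, based on \cite{be}, in a form for prefixes like that of \cite[Lemma 4.1]{pz}, and we include a proof. The symmetry between the truth and a posterior sample is standard in Bayesian inference; see \cite{zk}. Our contribution is to combine these tools in a way that makes exact alignment unnecessary.

\section{Notation}

Bits take the values $\pm1$, and $p=1-q$. The positive constants $C,c$ depend only on $q$ and may change between occurrences. We write $y(i,j]=y_{i+1}\cdots y_j$, and $y_{>i}$ and $y_{<i}$ for the parts of $y$ after and before position $i$.

Let $\Omega$ be the set of infinite strings $y_1y_2\cdots$, and let $\pi_j(y)=y_j$. For a bounded measurable function $f$ on $\Omega$, let $Df(y)$ be the expected value of $f$ at a trace of $y$.

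Hoeffding's inequality says that a sum of $r$ independent variables with values in $[-b,b]$ exceeds its mean by $\tau>0$ or more with probability at most $\exp(-\tau^2/(2rb^2))$.

\section{Sketch of Argument}

The strings $x$ and $x'$ are both uniformly random, and they produce the same traces. We show that this forces them to agree along most of their length. Let $K$ be a large multiple of $\log(1/\eta)$.

First, given a position in one trace, a correlation test locates it in the other traces to within $O(K)$. Cutting there gives traces of randomly shifted copies of $x$.

Second, for any word $w$ of length $k\asymp K^{1/3}$, there is a statistic of size $e^{O(k)}$ whose mean almost cancels every shift that does not begin with $w$. Most words seen near the cut occur there only once in $x$ and only once in $x'$. Such a word isolates one suffix of each string, and traces of these two suffixes must have nearly equal bit means.

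Third, the worst-case estimate shows that the two suffixes agree for a large multiple of $K$ steps. All this fails at a given position with probability $e^{-cK}$. The common substrings found at consecutive positions fit together, so edits are needed only at the failures.

\section{Test}

Let $B$ be a positive integer, to be fixed in Lemma \ref{test}. For words $u,v$ of length at most $B$, put
\[
\score(u,v)=\sum_j u_j\,\sgn\Big(\sum_{\ell:\,|\ell-j|\le\sqrt B}v_\ell\Big),
\]
where $\sgn(0)=0$. Let $M$ be the expected score of two independent traces of the same uniformly random $B$-bit string.

Two left-infinite strings $u,v$ are said to \textit{$r$-match} if they end in concatenations $u^1\cdots u^r$ and $v^1\cdots v^r$ of words with lengths in $\{0,\dots,B\}$ such that
\[
\sum_{j=1}^r\score(u^j,v^j)\ge rM/2.
\]

\section{Properties of Test}

\begin{lemma}\label{test}
There is $B=B(q)$ for which the following hold for all $r\ge1$.
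\begin{enumerate}
\item[(a)] Two independent traces of the same uniformly random left-infinite string $r$-match with probability at least $1-e^{-cr}$.
\item[(b)] If the last $rB$ bits of $u$ and the last $rB$ bits of $v$ are $2rB$ independent uniform bits, then $u,v$ $r$-match with probability at most $e^{-r}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first bound $M$ from below. Given the deletions, the $j$th term of the score is $u_j\sgn Z$, where $Z$ is a sum of $d\le3\sqrt B$ distinct source bits. This term has mean zero unless $u_j$ is a copy of one of those bits. In that case its mean is $\E|Z|/d$, by symmetry. Since $\E Z^2=d$ and $\E Z^4\le3d^2$, H\"older's inequality gives $\E|Z|/d\ge(3d)^{-1/2}\ge B^{-1/4}/3$.

A source bit survives in both traces with probability $p^2$. Given this, the difference of its two positions has mean zero and variance at most $B/2$, so it lies in $[-\sqrt B,\sqrt B]$ with probability at least $1/2$. Hence $M\ge p^2B^{3/4}/6$, and we may fix $B$ so that
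\[
M^2/(8B)\ge2\log(B+1)+1.
\]

For (a), use the traces of the last $r$ blocks of $B$ source bits. Their scores are independent, lie in $[-B,B]$, and have mean $M$, so Hoeffding's inequality applies.

For (b), fix the lengths of the $2r$ words and condition on the last $rB$ bits of $v$. The total score is then a sum of at most $rB$ independent uniform signs. It reaches $rM/2$ with probability at most $\exp(-rM^2/(8B))$. Now sum over the $(B+1)^{2r}$ choices of lengths.
\end{proof}

\section{Alignment Algorithm}\label{alignment}

This algorithm is used only in the analysis. From now on $K$ is an integer, sufficiently large in terms of $q$, and $L=\lceil4BK/p\rceil$. We denote the traces by $U^{(0)},\dots,U^{(T)}$.

To avoid boundary effects, extend $x_1\cdots x_n$ by independent uniform bits to a string $X=(X_i)_{i\in\Z}$. Extend each trace by sending the new bits through the channel, with the one exception that $U^{(0)}$ always keeps $X_0$. List the positions kept by $U^{(0)}$ as
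\[
\cdots<g(-1)<g(0)=0<g(1)<\cdots.
\]
The gaps $g(a+1)-g(a)$ are i.i.d.\ geometric variables. Let $J_1,\dots,J_T$ be further independent variables, uniform on $\{1,\dots,K\}$.

Fix $a\in\Z$, which we suppress from the notation, and let $u=\cdots X_{g(a-2)}X_{g(a-1)}$ be the part of $U^{(0)}$ before its $a$th bit. For $1\le t\le T$, cut $U^{(t)}$ at the leftmost place where $u$ and the part to the left of the cut $r$-match for every $r\ge K$. Discard that part and the next $J_t$ bits. Let $W_t\in\Omega$ be what remains, and let $S_t$ be the position in $X$ of the last discarded bit. If there is no leftmost such place, put $S_t=\infty$ and interpret every function of $W_t$ as $0$.

\section{Analysis of Alignment Algorithm}

Given $X$ and $g$, the pairs $(S_t,W_t)$ are i.i.d. For $i\in\Z$, put $\sigma(i)=\PP(S_t=i\mid X,g)$. Then
\begin{equation}\label{mixture}
\sigma(i)\le\frac1K\qquad\text{and}\qquad \E[\psi(W_t)\mid X,g]=\sum_{i\in\Z}\sigma(i)\,D\psi(X_{>i})
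\end{equation}
for every bounded measurable $\psi$. The inequality holds because, with all else fixed, at most one value of $J_t$ gives $S_t=i$. The identity holds because the event $S_t=i$ does not involve the deletions of $U^{(t)}$ after position $i$.

\begin{lemma}\label{close}
We have $\PP(|S_t-g(a)|>L)\le e^{-cK}$.
\end{lemma}

\begin{proof}
Moving the origin to $g(a)$ preserves the joint law of the bits and the deletions, so we may take $a=0$. Let $v^{[i]}$ be the part of $U^{(t)}$ coming from $X_{<i}$. Every cut has some $v^{[i]}$ on its left. Say that $i$ \textit{passes} if $u$ and $v^{[i]}$ $r$-match for all $r\ge K$. By Lemma \ref{test}(a), $0$ passes except with probability $Ce^{-cK}$.

Suppose $|i|\ge L/2$, and put $r=\lfloor p|i|/(2B)\rfloor\ge K$. Of the source strings $X_{<0}$ and $X_{<i}$, one extends the other by $|i|$ bits. Except with probability $e^{-c|i|}$, its trace keeps at least $p|i|/2\ge rB$ of these bits. Given such deletions, the last $rB$ bits of $u$ and of $v^{[i]}$ come from disjoint sets of positions. By Lemma \ref{test}(b), $i$ passes with probability at most $e^{-c|i|}+e^{-r}$.

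Sum over $i$. Except with probability $Ce^{-cK}$, the leftmost cut exists and corresponds to some $i\in(-L/2,0]$. Also $U^{(t)}$ keeps at least $K$ of the positions $1,\dots,L$, except with probability $e^{-cK}$. Together these events give $|S_t|\le L$.
\end{proof}

\section{Trace Statistics}

The two lemmas of this section hold for arbitrary strings. The first selects the source strings that begin with a given word.

\begin{lemma}\label{select}
There is $C_1=C_1(q)\ge1$ with the following property. For every $k\ge1$, $w\in\{\pm1\}^k$ and measurable $f:\Omega\to[-1,1]$, there is a measurable $\psi_{w,f}:\Omega\to[-C_1^k,C_1^k]$ such that
\[
\Big|D\psi_{w,f}(y)-1\big[y(0,k]=w\big]\,Df(y_{>k})\Big|\le8^{-k}\qquad\text{for all }y\in\Omega.
\]
\end{lemma}

\begin{proof}
For complex $z$ with $|z|<1$, define
\[
G_zf(v)=\sum_{1\le j_1<\dots<j_k}1[v_{j_1}\cdots v_{j_k}=w]\,z^{j_k-k}f(v_{>j_k}).
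\]
Summing over the $k$ gaps gives $|G_zf|\le(1-|z|)^{-k}$. Source positions $i_1<\dots<i_k$ all survive with probability $p^k$. Each other position before $i_k$ independently contributes a factor $1$ if deleted and $z$ if kept, and the rest of the trace is an independent trace of $y_{>i_k}$. Therefore
\begin{equation}\label{intertwine}
D(G_zf)(y)=p^kH(q+pz),\qquad\text{where }H(\zeta)=G_\zeta(Df)(y).
\end{equation}
The function $H$ is analytic in the unit disc, and $H(0)=1[y(0,k]=w]\,Df(y_{>k})$ is the quantity we want.

On the circle $|\zeta|=q$ we have $|H|\le p^{-k}$. Let $\lambda$ be the uniform probability measure on this circle, and let $\Gamma$ be the arc on which $|\zeta-q|<p/2$. The rest of the circle is compact and has connected complement, so by Runge's theorem $1/\zeta$ is uniformly approximable there by polynomials $P$. Taking $Q=1-\zeta P$, we get a polynomial depending only on $q$, with $Q(0)=1$ and $|Q|\le p/8$ on the circle outside $\Gamma$. Put
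\[
\psi_{w,f}=p^{-k}\operatorname{Re}\int_\Gamma Q(\zeta)^k\,G_{(\zeta-q)/p}f\;d\lambda(\zeta).
\]
Then $|\psi_{w,f}|\le C_1^k$ with $C_1=(2/p)\max_{|\zeta|=q}|Q|$. By \eqref{intertwine}, $D\psi_{w,f}(y)=\operatorname{Re}\int_\Gamma Q^kH\,d\lambda$. The integral of $Q^kH$ over the whole circle is $H(0)$, and $|Q^kH|\le8^{-k}$ outside $\Gamma$.
\end{proof}

\begin{lemma}[\cite{dos,np,pz}]\label{separate}
There is $C_2=C_2(q)\ge1$ such that the following holds for all $N$ sufficiently large in terms of $q$. If $y,y'\in\Omega$ and $y(0,N]\ne y'(0,N]$, then $|D\pi_j(y)-D\pi_j(y')|\ge2^{-C_2N^{1/3}}$ for some $j\le N^2$.
\end{lemma}

\begin{proof}
Put $\Delta_j=D\pi_j(y)-D\pi_j(y')$. For $|z|<1$ and $\zeta=q+pz$, the computation behind \eqref{intertwine} gives
\begin{equation}\label{means}
\sum_{j\ge1}\Delta_jz^{j-1}=p\sum_{i\ge1}(y_i-y'_i)\zeta^{i-1}=2p\,\zeta^dA(\zeta),
\end{equation}
where $0\le d<N$, the power series $A$ has coefficients in $\{0,\pm1\}$, and $|A(0)|=1$.

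Let $\theta=N^{-1/3}$ and $\rho=1-3\theta^2/p$. Jensen's formula for $\xi\mapsto A(\rho\,\xi(1+\xi)/2)$ on the unit disc gives
\[
\int_{-\pi}^{\pi}\log\big|A\big(\rho\cos(\varphi/2)e^{3\mathrm i\varphi/2}\big)\big|\,d\varphi\ge0.
\]
The integrand is at most $-\log(1-\cos(\varphi/2))$, a fixed nonnegative integrable function. So the integral over $[-\theta,\theta]$ is at least $-C$. Hence $|A(\zeta)|\ge e^{-C/\theta}$ at some point $\zeta=\rho\cos(\varphi/2)e^{3\mathrm i\varphi/2}$ with $|\varphi|\le\theta$. At this point $|\zeta|\ge1-C\theta^2>q$, so the right side of \eqref{means} has modulus at least $e^{-CN^{1/3}}$. Moreover,
\[
|\zeta-q|^2\le(|\zeta|-q)^2+(3\varphi/2)^2\le(p-3\theta^2/p)^2+9\theta^2/4\le p^2-2\theta^2,
\]
so $z=(\zeta-q)/p$ has $|z|\le1-\theta^2$. The terms of \eqref{means} with $j>N^2$ thus contribute at most $2\theta^{-2}e^{-N^2\theta^2}\le e^{-N}$. We conclude that $\sum_{j\le N^2}|\Delta_j|\ge e^{-CN^{1/3}}-e^{-N}$, which proves the lemma.
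\end{proof}

\section{Reconstruction Algorithm}

Let $R$ record which of the positions $1,\dots,n$ each trace keeps. Given the original finite traces, draw a fresh sample $(x',R')$ from the conditional law of $(x,R)$. Output $x'$.

For the analysis, extend $(x',R')$ as in Section \ref{alignment}, using the same added bits, added deletions and variables $J_t$ as for $(x,R)$. Primes denote the objects $X',g',\sigma',\dots$ of this second copy. We need two facts. The two copies have the same law, since $(x',R')$ has the law of $(x,R)$ and both are independent of the added randomness. They also have the same extended traces, with the same indexing of $U^{(0)}$, so $W_t=W'_t$ for every $a$ and $t$.

\section{Analysis of Reconstruction Algorithm}

Set $N=8L$ and $k=\lceil C_2N^{1/3}\rceil$, so that $k$ is of order $K^{1/3}$. Assume that
\begin{equation}\label{samples}
T\ge2K(8C_1)^{2k}.
\end{equation}
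Fix $a\in\Z$. Say that position $i$ \textit{carries} the word $X(i,i+k]$. A word is \textit{repeated} if at least two positions of $I=[g(a)-N,g(a)+N]$ carry it. For $w\in\{\pm1\}^k$ and $f\in\{1,\pi_1,\dots,\pi_{N^2}\}$, put
\[
m(w,f)=\sum_{\substack{|i-g(a)|\le L\\ i\text{ carries }w}}\sigma(i)\,Df(X_{>i+k}),\qquad
\widehat m(w,f)=\frac1T\sum_{t=1}^T\psi_{w,f}(W_t).
\]

\begin{definition}
The index $a$ is \textit{good} if
\begin{enumerate}
\item[(i)] $\sum_{|i-g(a)|\le L}\sigma(i)\ge1-8^{-k}$;
\item[(ii)] $|\widehat m(w,f)-m(w,f)|\le3\cdot8^{-k}$ for all $w,f$ as above;
\item[(iii)] at most $K/4$ positions of $I$ carry repeated words;
\item[(iv)] $g(a+1)-g(a)\le L$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{good}
Each $a$ is good with probability at least $1-e^{-cK}$.
\end{lemma}

\begin{proof}
By Lemma \ref{close} and Markov's inequality, (i) fails with probability at most $8^ke^{-cK}$.

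Condition on $X,g$ satisfying (i). By \eqref{mixture} and Lemma \ref{select}, the mean of $\widehat m(w,f)$ is within $2\cdot8^{-k}$ of $m(w,f)$. By Hoeffding's inequality and \eqref{samples}, $\widehat m(w,f)$ is within $8^{-k}$ of its mean except with probability $2e^{-K}$. There are only $2^k(N^2+1)=e^{o(K)}$ pairs $(w,f)$, which handles (ii).

If (iii) fails, more than $K/8$ positions of $I$ carry the same word as an earlier position of $I$. Some $s=\lceil K/(8k)\rceil$ of them are congruent modulo $k$, so their words occupy disjoint intervals. Fix $g$, these $s$ positions, and their earlier partners. Then each of $ks$ distinct bits must equal a specified earlier bit. Revealing the bits from left to right shows that this has probability $2^{-ks}$. So (iii) fails with probability at most $((2N+1)^22^{-k})^s\le2^{-ks/2}\le2^{-K/16}$.

Finally, (iv) fails with probability $q^L$.
\end{proof}

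Call a pair $(i,i')$ a \textit{link at $a$} if
\[
|i-g(a)|\le L,\qquad|i'-g'(a)|\le L,\qquad X(i,i+N]=X'(i',i'+N].
\]

\begin{lemma}\label{link}
If $a$ is good in both copies, there is a link at $a$.
\end{lemma}

\begin{proof}
The copies share $\widehat m$, so (ii) gives $|m-m'|\le6\cdot8^{-k}$. Put $\alpha(w)=m(w,1)$ and $\alpha'(w)=m'(w,1)$. By (i), the nonnegative weights $\alpha(w)$ total at least $1-8^{-k}$.

By (iii) and the bound $\sigma\le1/K$, the words repeated in $X$ have total $\alpha$-weight at most $1/4$. Likewise the words repeated in $X'$ have $\alpha'$-weight at most $1/4$, and hence $\alpha$-weight at most $1/4+6\cdot4^{-k}$. So some word $w$, repeated in neither copy, has $\alpha(w)\ge2^{-k}/3$. Then $\alpha'(w)>0$ as well.

For this $w$, the sums defining $m$ and $m'$ each have exactly one term, say at $i$ and $i'$. With $y=X_{>i+k}$ and $y'=X'_{>i'+k}$, we get, for all $j\le N^2$,
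\[
\alpha(w)\,|D\pi_j(y)-D\pi_j(y')|\le|m(w,\pi_j)-m'(w,\pi_j)|+|\alpha(w)-\alpha'(w)|\le12\cdot8^{-k}.
\]
Thus $|D\pi_j(y)-D\pi_j(y')|\le36\cdot4^{-k}<2^{-k}$, and Lemma \ref{separate} gives $y(0,N]=y'(0,N]$. Both strings are preceded by $w$, so $(i,i')$ is a link.
\end{proof}

\begin{lemma}\label{chain}
Let $a$ be good in both copies, and let $(i,i')$ and $(j,j')$ be links at $a$ and $a+1$. Then $j-i=j'-i'$, and the part of $X$ between $i$ and $j$ equals the part of $X'$ between $i'$ and $j'$.
\end{lemma}

\begin{proof}
Put $d=j-i$ and $d'=j'-i'$. By (iv), $|d|,|d'|\le3L$. Let $3L\le h\le4L$. By the second link, position $i+d+h$ of $X$ carries the same word as position $i'+d'+h$ of $X'$. By the first link, so does position $i+d'+h$ of $X$, because $0\le d'+h\le7L\le N-k$. Both positions of $X$ lie in $[i,i+7L]\subseteq I$. If $d\ne d'$, then at least $L+1$ positions of $I$ carry repeated words, contrary to (iii). So $d=d'$.

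If $d\ge0$, the first link gives $X(i,j]=X'(i',j']$. Otherwise the second gives $X(j,i]=X'(j',i']$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{posterior}]
We choose a pair $(i_a,i'_a)$ for each $-N\le a\le n+1$. If $-N<a<n+1$ and $a$ is good in both copies, take a link from Lemma \ref{link}. Otherwise take $(g(a),g'(a))$. The pairs at the two ends are always links, since $X$ and $X'$ agree outside $[1,n]$ and
\[
g(-N)=g'(-N)\le-N,\qquad g(n+1)=g'(n+1)>n.
\]
The last equality holds because $U^{(0)}$ keeps the same number of positions of $[1,n]$ in both copies.

Take an integer $b$ below all the chosen positions, and put
\[
\Phi_a=d_e\big(X(b,i_a],\,X'(b,i'_a]\big).
\]
Adding or removing a common prefix or suffix does not change edit distance. Hence $\Phi_{-N}=0$ and $\Phi_{n+1}=d_e(x,x')$. For the same reason, Lemma \ref{chain} gives $\Phi_{a+1}=\Phi_a$ whenever $a$ and $a+1$ are good in both copies. By Lemma \ref{good}, this condition fails with probability at most $4e^{-cK}$. In every case,
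\begin{align*}
\Phi_{a+1}-\Phi_a&\le|i_{a+1}-i_a|+|i'_{a+1}-i'_a|\\
&\le4L+\big(g(a+1)-g(a)\big)+\big(g'(a+1)-g'(a)\big),
\end{align*}
and the last expression has second moment at most $CK^2$. Applying the Cauchy--Schwarz inequality to each step, we obtain
\[
\E\,d_e(x,x')\le(n+N+1)\,CKe^{-cK/2}\le ne^{-cK/4}
\]
for all $n\ge1$, once $K$ is large in terms of $q$.

Choose $K=\lceil C\log(1/\eta)\rceil$ with $C$ large. Then $\E\,d_e(x,x')\le\eta n$, and \eqref{samples} asks for only $\exp(O(K^{1/3}))=\exp(O(\sqrt[3]{\log(1/\eta)}))$ traces.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{posterior} with $\eta=\delta/(2+1/\ep)$. Then $\eta\le\min(\delta\ep,1/2)$ and $\log(1/\eta)=O_\delta(\log(2+1/\ep))$. By Markov's inequality, $\PP(d_e(x,x')\ge\ep n)\le\delta$. Write $x'$ as a function of the traces and an independent random seed. Some fixed value of the seed preserves this bound, and it gives the required function of the traces.
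\end{proof}

\section{An Application to Exact Trace Reconstruction}

Since we did not use \cite{hppz}, the argument also gives a short proof of the bound on the number of traces in that paper, for the deletion channel. We do not recover its near-linear running time or its treatment of insertions.

\begin{corollary}[Holden--Pemantle--Peres--Zhai]
For each $q\in(0,1)$ there is $C=C(q)$ such that, for all $n\ge2$, a uniformly random $n$-bit string can be recovered exactly from $\exp(C\sqrt[3]{\log n})$ traces with probability at least $1-1/n$.
\end{corollary}

\begin{proof}
Theorem \ref{posterior} with $\eta=n^{-2}$ gives $\PP(x'\ne x)\le\E\,d_e(x,x')\le1/n$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{be}
P. Borwein and T. Erd\'elyi. Littlewood-type problems on subarcs of the unit circle. \textit{Indiana Univ. Math. J.} 46 (1997), 1323--1346.

\bibitem{bvw}
A. Burudgunte, P. Valiant, and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

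\bibitem{cdk}
D. Chakraborty, D. Das, and R. Krauthgamer. Approximate trace reconstruction via median string (in average-case). In \textit{FSTTCS}, 2021. arXiv:2107.09497.

\bibitem{chase}
Z. Chase. New upper bounds for trace reconstruction. arXiv:2009.03296, 2020.

\bibitem{cp}
Z. Chase and Y. Peres. Approximate trace reconstruction of random strings from a constant number of traces. arXiv:2107.06454, 2021.

\bibitem{smoothed}
X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha. Polynomial-time trace reconstruction in the smoothed complexity model. arXiv:2008.12386, 2020.

\bibitem{few}
X. Chen, A. De, C. H. Lee, R. A. Servedio, and S. Sinha. Near-optimal average-case approximate trace reconstruction from few traces. In \textit{SODA}, 779--821, 2022.

\bibitem{drrs}
S. Davies, M. Z. R\'acz, C. Rashtchian, and B. G. Schiffer. Approximate trace reconstruction. arXiv:2012.06713, 2020.

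\bibitem{dos}
A. De, R. O'Donnell, and R. A. Servedio. Optimal mean-based algorithms for trace reconstruction. In \textit{STOC}, 1047--1056, 2017.

\bibitem{hppz}
N. Holden, R. Pemantle, Y. Peres, and A. Zhai. Subpolynomial trace reconstruction for random strings and arbitrary deletion probability. \textit{Math. Stat. Learn.} 2 (2019), 275--309.

\bibitem{hmpw}
T. Holenstein, M. Mitzenmacher, R. Panigrahy, and U. Wieder. Trace reconstruction with constant deletion probability and related results. In \textit{SODA}, 389--398, 2008.

\bibitem{np}
F. Nazarov and Y. Peres. Trace reconstruction with $\exp(O(n^{1/3}))$ samples. In \textit{STOC}, 1042--1046, 2017.

\bibitem{pz}
Y. Peres and A. Zhai. Average-case reconstruction for the deletion channel: subpolynomially many traces suffice. In \textit{FOCS}, 228--239, 2017. arXiv:1708.00854.

\bibitem{rub}
I. Rubinstein. Average-case to (shifted) worst-case reduction for the trace reconstruction problem. arXiv:2207.11489, 2022.

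\bibitem{zk}
L. Zdeborov\'a and F. Krzakala. Statistical physics of inference: thresholds and algorithms. \textit{Adv. Phys.} 65 (2016), 453--552.

\end{thebibliography}
\end{document}
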